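\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\de}{\partial}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{A Weak-Variance Noncommutative Khintchine Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

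\begin{abstract}
We prove that every centered Gaussian real symmetric $d\times d$ matrix satisfies
\[
\E\norm X\le\sigma_*\sqrt{2\log d}+C\sigma\sqrt{\log\bigl(2+\sigma^{-2}v^2\log d\bigr)}\,,
\]
where $\sigma^2$ is the matrix variance, $\sigma_*^2$ is the weak variance, and $v^2$ is the norm of the covariance of the entries. The underlying inequality is dimension-free. It also gives a polynomial-time additive approximation scheme for the injective norm of $3$-tensors whose flattenings have bounded norm.
\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_n\in\R^{d\times d}$ be symmetric and not all zero, with $d\ge2$. Put $X(y)=\sum_iy_iA_i$, and $X=X(g)$ for a standard Gaussian vector $g$. We write $\norm\cdot$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and
\[
\sigma:=\Bigl\lVert\sum_iA_i^2\Bigr\rVert^{1/2},\qquad
\sigma_*:=\max_{|y|=1}\norm{X(y)}\,,\qquad
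v:=\max_{|y|=1}|X(y)|\,.
\]
Thus $\sigma_*^2$ is the largest variance of $u^{\mathsf T}Xu$ over unit vectors $u$, and $v^2$ is the norm of the covariance matrix of the entries. Always $\sigma_*\le\min(\sigma,v)$ and $v\le\sigma\sqrt d$.

The noncommutative Khintchine inequality \cite{LP91} gives $\E\norm X\lesssim\sigma\sqrt{\log d}$. The Matrix Spencer theorem of Akbas and Sra \cite{AS26}, simplified by Bansal and Kook \cite{BK26}, avoids this logarithm for $d$ contractions by choosing the signs carefully. We ask what causes it when the coefficients are random.

One cause is scalar: $d$ independent diagonal entries produce a norm of about $\sigma_*\sqrt{2\log d}$. It was conjectured that there is no other cause, that is, $\E\norm X\lesssim\sigma+\sigma_*\sqrt{\log d}$ \cite[Open Problem~4.1]{Ban15}. This holds for independent entries \cite{BvH16}, but Bandeira, Boedihardjo and van Handel \cite[\S8]{BBvH23} disproved it in general. We show that a substantial failure requires $v/\sigma$ to be very large.

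\begin{thm}[Weak-variance Khintchine]\label{thm:main}
There is a universal constant $C$ such that
\begin{equation}\label{eq:main}
\E\norm X\le\sigma_*\sqrt{2\log d}+C\sigma\sqrt{\log\Bigl(2+\frac{v^2\log d}{\sigma^2}\Bigr)}\,.
\end{equation}
\end{thm}

So the conjecture is true up to a factor $O(\sqrt{\log\log d})$ whenever $v\le\sigma(\log d)^{O(1)}$. In the much wider range $v\le\sigma d^{o(1)}$, the Khintchine bound can have the right order only if $\sigma_*\gtrsim\sigma$.

Earlier general improvements of the Khintchine bound come from free probability \cite{Tro18,BBvH23,BKNPW26}, and they led to the low-rank case of Matrix Spencer \cite{BJM23}. In terms of $w=\sigma^{-2}v^2\log d$, a bound using only $\sigma$, $v$ and $d$ is at best of order $\sigma\sqrt{1+w}$ when $v\le\sigma$, and it gains nothing once $v\ge\sigma$. Theorem~\ref{thm:main} splits off the scalar term and replaces $w$ by its logarithm. Up to constants, it contains both $\sigma\sqrt{1+w}$ and $\sigma\sqrt{\log d}$.

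The theorem follows from an inequality in which $d$ and $n$ do not appear. For a function $f$ on $\R^n$, write $\norm f_2^2=\E|f(g)|^2$ and $\norm{\nabla f}_2^2=\sum_i\norm{\de_if}_2^2$.

\begin{thm}[Dimension-free form]\label{thm:energy}
If $f:\R^n\to\CC^d$ satisfies $\norm f_2=1$ and $\norm{\nabla f}_2^2\le k$, then
\[
\E\inner{f,Xf}\le2\sigma_*\sqrt k+C\sigma\sqrt{\log(2+kv^2/\sigma^2)}\,.
\]
\end{thm}

We record three consequences. The first extends the independent-entry bound of \cite{BvH16}, up to constants.

\begin{cor}\label{cor}\leavevmode
\begin{enumerate}
\item (Dependent entries.) If each entry of $X$ is correlated with at most $m$ entries, itself included, then $\E\norm X\lesssim\sigma\sqrt{\log(2m)}+\sigma_*\sqrt{\log d}$.
\item (Random signs.) If $n=d$, $\norm{A_i}\le1$, and $\Tr(A_iA_j)=0$ for $i\ne j$, then uniform signs satisfy $\E\norm{\sum_i\varepsilon_iA_i}\lesssim\sqrt{d\log(2+\log d)}+\sigma_*\sqrt{\log d}$.
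\item (Tensor norms.) Suppose the three $d\times d^2$ flattenings of $B\in\R^{d\times d\times d}$ have norm at most $1$. For $0<\varepsilon<1/2$, the injective norm $\max_{|x|=|y|=|z|=1}B(x,y,z)$ can be computed to additive error $\varepsilon$ from the top eigenvalue of an explicit matrix of size $d^{O(\varepsilon^{-2}\log(1/\varepsilon))}$.
\end{enumerate}
\end{cor}

\paragraph{Sharpness.}
The constant $\sqrt2$ in \eqref{eq:main} is optimal, and $\sqrt{\log(2+w)}$ cannot be replaced by a function that is $o(\sqrt{\log w})$; see \S\ref{app:cor}. We do not know whether the $\log d$ inside the second term can be dropped. Unlike the free probability bounds, \eqref{eq:main} does not give the sharp constant in front of $\sigma$.

\paragraph{Techniques.}
As in \cite{BK26}, we control the derivative of a log-partition function through an inequality for vector-valued functions on Gauss space. Compressing $X$ to polynomials of bounded degree is the Fock space viewpoint of \cite{BKNPW26}. Our main step is a doubling construction for these polynomials, whose loss is bounded by a conditional quantum entropy. Conditional entropy was used in \cite{BCY11,BH17} to prove de Finetti theorems with errors depending on $\log d$. Our entropy lemma builds on the resolvent method of Petz \cite{Pet86}, in the quantitative form of \cite{CV20}, and on the averaging over imaginary powers in \cite{JRSWW18}. All the estimates we need are proved below.

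\paragraph{AI disclosure.} The proofs and the text of this paper were produced by an AI model.

\section{Reduction to Supporting Lines}

By scaling, we assume $\sigma=1$ until \S\ref{app:cor}. Note that an inequality of the form
\begin{equation}\label{eq:form}
\E\inner{f,Xf}\le\alpha\norm f_2^2+\beta\norm f_2\norm{\nabla f}_2
\end{equation}
extends from vector-valued to matrix-valued $f$, by summing over the columns and using Cauchy--Schwarz.

\subsection{Interpolation}

We first deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:energy}. Since $\log(2+kv^2)\le\log(2+v^2\log d)+k/\log d$, Theorem~\ref{thm:energy} gives \eqref{eq:form} with
\[
\alpha=C\sqrt{\log(2+v^2\log d)}\qquad\text{and}\qquad\beta=2b:=2\sigma_*+C/\sqrt{\log d}\,.
\]
Let $Z(\theta)=\E\Tr e^{\theta X}$ and $F=\log Z$, and take $f=e^{\theta X/2}$ with $\theta\ge0$. Then $\norm f_2^2=Z$ and $\E\inner{f,Xf}=Z'$. In an eigenbasis of $X$, with eigenvalues $\lambda_p$,
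\[
(\de_if)_{pq}=\frac\theta2\,(A_i)_{pq}\int_0^1e^{\theta(r\lambda_p+(1-r)\lambda_q)/2}\,\dd r\,.
\]
Jensen's inequality gives $|\de_if|^2\le\frac\theta4\Tr(A_i\,\de_ie^{\theta X})$, and Gaussian integration by parts gives $\norm{\nabla f}_2^2\le\theta Z'/4$. Hence
\[
F'\le\alpha+b\sqrt{\theta F'}\le\alpha+\tfrac12b^2\theta+\tfrac12F'\,,
\]
and so $F(\theta)\le\log d+2\alpha\theta+b^2\theta^2/2$. As $e^{\theta\E\norm X}\le2Z(\theta)$, the best $\theta$ yields $\E\norm X\le b\sqrt{2\log(2d)}+2\alpha$. This is \eqref{eq:main}, because $\sigma_*\le1$.

\subsection{Polynomials of Bounded Degree}

Let $\cP_k$ be the space of complex polynomials of degree at most $k$ on $\R^n$, with the Gaussian inner product and the orthonormal Hermite basis $(h_m)$. The adjoint of $\de_i$ on all polynomials is $\de_i^*=g_i-\de_i$, and $\de_i\de_j^*=\de_j^*\de_i+\delta_{ij}$. The operator $N=\sum_i\de_i^*\de_i$ multiplies each $h_m$ by its degree. Define
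\[
T(k):=\max\bigl\{\E\inner{f,Xf}:f\in\CC^d\otimes\cP_k,\ \norm f_2=1\bigr\}\,.
\]
Since $\E\inner{f,Xf}=2\operatorname{Re}\sum_i\E\inner{A_if,\de_if}$, inequality \eqref{eq:form} holds with $(\alpha,\beta)=(0,2)$. Also $\norm X\le\sigma_*|g|$ and $\sum_i\norm{g_if}_2^2\le4\norm{\nabla f}_2^2+2n\norm f_2^2$. Therefore
\begin{equation}\label{eq:trivial}
T(k)\le2\sqrt k\qquad\text{and}\qquad T(k)\le\sigma_*\sqrt{4k+2n}\,.
\end{equation}
The next lemma passes from the degree back to the gradient.

\begin{lem}\label{lem:cut}
Suppose $\alpha,\beta\ge0$ and $T(j)\le\alpha+\beta\sqrt j$ for all $j\ge0$. Then every polynomial $f$ satisfies
$\E\inner{f,Xf}\le(\alpha+\beta+2)\norm f_2^2+\beta\norm f_2\norm{\nabla f}_2$.
\end{lem}

\begin{proof}
Let $f_j$ be the Hermite component of degree $j$. Then $\E\inner{f,Xf}=\sum_{j\ge1}e_j$, where
\[
e_j=2\operatorname{Re}\sum_i\E\inner{A_if_{j-1},\de_if_j}\,,\qquad|e_j|\le2\sqrt j\,\norm{f_{j-1}}_2\norm{f_j}_2\,.
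\]
Group the degrees by the value of $\lfloor\sqrt j+U\rfloor$, with $U$ uniform in $[0,1)$. The degrees $j-1$ and $j$ are separated with probability $\sqrt j-\sqrt{j-1}\le1/\sqrt j$, so the separated terms contribute at most $2\norm f_2^2$ on average. A group $G$ contributes at most
\[
T(\max G)\sum_{j\in G}\norm{f_j}_2^2\le\sum_{j\in G}(\alpha+\beta+\beta\sqrt j)\norm{f_j}_2^2\,.
\]
Finally, $\sum_j\sqrt j\,\norm{f_j}_2^2\le\norm f_2\norm{\nabla f}_2$.
\end{proof}

\paragraph{Supporting Lines.}
View $T$ as a function of $\sqrt k$. By \eqref{eq:trivial}, its slope at infinity is at most $2\sigma_*$. To use this at a finite $k$, we show that every line touching the graph from above has a small intercept.

\begin{prop}[Intercept bound]\label{prop}
Suppose $\alpha,\beta\ge0$ and $T(j)\le\alpha+\beta\sqrt j$ for all $j\ge0$, with equality at $j=k\ge1$. Then $\alpha\lesssim\sqrt{\log(2+kv^2)}$.
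\end{prop}

\paragraph{Finishing the Proof.}
Let us derive Theorem~\ref{thm:energy}. The function $\phi(r)=\sqrt{\log(e+vr)}$ is increasing and concave. It satisfies $r\phi'(r)\le\phi(r)/2$, and it is within constant factors of $\sqrt{\log(2+r^2v^2)}$. Fix $c>2\sigma_*$, and set
\[
\Theta=\sup_{j\ge0}\frac{T(j)-c\sqrt j}{\phi(\sqrt j)}\,.
\]
If $\Theta>0$, then by \eqref{eq:trivial} it is attained at some $j_0\ge1$. The tangent to $cr+\Theta\phi(r)$ at $r=\sqrt{j_0}$ satisfies the hypothesis of Proposition~\ref{prop}, and its intercept is at least $\Theta\phi(\sqrt{j_0})/2$. Hence $\Theta\le C_1$ for a universal $C_1$. Letting $c\downarrow2\sigma_*$,
\[
T(j)\le2\sigma_*\sqrt j+C_1\phi(\sqrt j)\qquad\text{for all }j\ge0\,.
\]
For real $k\ge1$, apply Lemma~\ref{lem:cut} with the tangent to $2\sigma_*r+C_1\phi(r)$ at $r=\sqrt k$. Its slope is at most $2+C_1\phi(\sqrt k)/2$, so we obtain Theorem~\ref{thm:energy} for polynomials. Truncating the Hermite expansion gives it for all $f$. For $k<1$, the bound $2\sqrt k$ suffices.

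\section{Proving the Intercept Bound via Mirroring}

Fix $\alpha,\beta,k$ as in Proposition~\ref{prop}, and write $T=T(k)=\alpha+\beta\sqrt k$. We may assume $T\ge1$, as $\alpha\le T$. By \eqref{eq:trivial}, $\beta\le2$.

The plan is to add noise to the maximizer, keeping a fraction $s>1/2$ of its degree, and then to double the result. This gives a function with squared gradient norm at most $2sk$ and value nearly $\sqrt{2s}\,T$. Such a point lies above the supporting line unless $\alpha$ is small.

\paragraph{Notation.}
We work on the finite-dimensional space $\cH=\CC^d\otimes\cP_k$, and $\Tr_d$ is the partial trace over $\CC^d$. Let $a_i$ be the matrix of $\de_i$ on $\cP_k$ in the Hermite basis. Then $N=\sum_ia_i^*a_i$, and the real symmetric matrix $x_i=a_i+a_i^*$ is the compression of multiplication by $g_i$. We write $A_i$ for $A_i\otimes I$ and $x_i$ for $I\otimes x_i$, and likewise for $a_i$ and $N$. Set $\sX=\sum_iA_ix_i$. The symmetry $g\mapsto-g$ shows that $\norm\sX=T$.

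\subsection{Mirroring}

An operator on $\cH$ is a matrix-valued polynomial in two Gaussian vectors. We measure how differently the two vectors act by the \emph{defect}
\[
\cD(\Psi):=\frac12\sum_i\Tr\bigl(\Psi^*\,[A_i,[x_i,\Psi]]\bigr)\,.
\]
The maps $[A_i,\cdot]$ and $[x_i,\cdot]$ are self-adjoint and commute, and the first one kills every operator $I\otimes\omega$. Hence $\cD$ is real and
\begin{equation}\label{eq:invariance}
\cD(\Psi+I\otimes\omega)=\cD(\Psi)\,.
\end{equation}
Expanding the commutators gives four sums. Each is $\sX$ acting on one $\CC^d$-index and one $\cP_k$-index of $\Psi$, so
\begin{equation}\label{eq:continuity}
|\cD(\Psi+E)-\cD(\Psi)|\le2T\,|E|\,(2|\Psi|+|E|)\,.
\end{equation}

\begin{lem}[Mirroring]\label{lem:mirror}
If $\Psi\Psi^*=\Psi^*\Psi=\rho$ and $\Tr\rho\le1$, then
\[
2\Tr(\rho\sX)-\cD(\Psi)\le\sqrt2\,(\alpha+4)+2\beta\sqrt{\Tr(\rho N)}\,.
\]
\end{lem}

\begin{proof}
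Write $\Psi$ in $d\times d$ blocks $\Psi_{mm'}$, and let $K(y,z)=\sum_{m,m'}\Psi_{mm'}h_m(y)h_{m'}(z)$. For independent standard Gaussians $y,z$, we have $\norm K_2\le1$, $\norm{\nabla K}_2^2=2\Tr(\rho N)$, and
\[
\E\inner{K,X(y)K}=\Tr(\rho\sX)\,,\qquad\E\inner{K,X(z)K}=\sum_i\Tr(\Psi^*A_i\Psi x_i)\,.
\]
Change variables to $g=(y+z)/\sqrt2$ and $g'=(y-z)/\sqrt2$, so that $X(y)+X(z)=\sqrt2X(g)$. Apply Lemma~\ref{lem:cut} for each fixed $g'$, and average over $g'$ using Cauchy--Schwarz. This gives
\[
\Tr(\rho\sX)+\sum_i\Tr(\Psi^*A_i\Psi x_i)\le\sqrt2\,\bigl(\alpha+4+\beta\sqrt{2\Tr(\rho N)}\bigr)\,.
\]
The same holds for $\Psi^*$. The average of the two left sides is $2\Tr(\rho\sX)-\cD(\Psi)$.
\end{proof}

\subsection{Adding Noise}

For $0<s\le1$, the map $(V_s\varphi)(y,z)=\varphi(\sqrt s\,y+\sqrt{1-s}\,z)$ is an isometry from $\cP_k$ into $\cP_k\otimes\cP_k$. Define $\cE_s(\rho)=\Tr_z(V_s\rho V_s^*)$. On operators on $\cH$, we let it act on the factor $\cP_k$ only. This is the pure-loss channel of quantum optics. It preserves traces and positive semidefiniteness. We check in \S\ref{app:tools} that it also preserves positive definiteness, and that
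\begin{gather}
\Tr(\cE_s(\rho)\sX)=\sqrt s\,\Tr(\rho\sX)\,,\qquad\Tr(\cE_s(\rho)N)=s\Tr(\rho N)\,,\label{eq:scaling}\\
\cE_{e^{-t}}=e^{t\cL}\qquad\text{for}\qquad\cL\rho=\sum_ia_i\rho a_i^*-\tfrac12(N\rho+\rho N)\,.\label{eq:generator}
\end{gather}

\paragraph{Entropy.}
Let $\zeta=\frac12+\ii\tau$, where $\tau$ is random with the logistic density $\frac\pi2\cosh^{-2}(\pi\tau)$. Thus $\E|\zeta|^2=1/3$ and $\E e^{\ii\tau u}=(u/2)/\sinh(u/2)$. We will use Lemma~\ref{lem:mirror} with $\Psi=\rho^\zeta$, where $0^\zeta=0$. The key fact is that the defect is small whenever the noise changes the conditional entropy slowly.

\begin{lem}[Defect bound]\label{lem:entropy}
Let $\rho\succeq0$ be an operator on $\cH$ with $\Tr\rho\le1$, and let $\omega\succ0$ act on $\cP_k$. Put
\[
R_t=e^{t\cL}(\rho+I\otimes\omega)\,,\qquad\bar R_t=\tfrac1d\,I\otimes\Tr_dR_t\,,\qquad\Phi(t)=\Tr R_t(\log R_t-\log\bar R_t)\,.
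\]
Then $|\E_\tau\cD(R_t^\zeta)|^2\le-2\Phi'(t)$.
\end{lem}

In general, the conditional entropy can change by about $\log d$. The next lemma is the only place where $v$ enters. Informally, given the polynomial factor, $\sX$ is large on only $M$ directions of $\CC^d$.

\begin{lem}[Few large directions]\label{lem:list}
Let $M=(2+kv^2)^2$. Then $T^2\le4(1+kv^2)$, and there is an orthogonal projection $P$ on $\cH$, with complement $Q=I-P$, such that $\Tr_dP\preceq MI$ and $\norm{\sX Q}\le2$.
\end{lem}

Using $P$, we build a good starting point from the maximizer.

\begin{lem}[Starting point]\label{lem:start}
There is $\rho_0\succeq0$ with $\Tr\rho_0\le1$ and $\rho_0\preceq M\,I\otimes\Tr_d\rho_0$ such that, for $0\le t\le\frac14$, $\rho_t=e^{t\cL}\rho_0$ and $s=\frac34e^{-t}$,
\[
\Tr(\rho_tN)\le sk\,,\qquad\Tr(\rho_t\sX)\ge\sqrt s\,T-20\,,\qquad\Tr(Q\rho_t)\le(20/T)^2\,.
\]
\end{lem}

The small part of $\rho_t$ outside $P$ may still carry entropy of order $T^{-2}\log d$. We hide it under a background $I\otimes\omega$, which the following lemma lets us remove again.

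\begin{lem}\label{lem:powers}
For $\rho,\eta\succeq0$, we have $|(\rho+\eta)^\zeta-\rho^\zeta-\eta^\zeta|\le9|\zeta|\sqrt{\Tr(Q\rho)+\Tr(P\eta)}$.
\end{lem}

We prove Lemmas~\ref{lem:entropy} and~\ref{lem:start} in the next two subsections, Lemma~\ref{lem:powers} in \S\ref{app:tools}, and Lemma~\ref{lem:list} in \S\ref{app:list}.

\paragraph{Proof of Proposition~\ref{prop}.}
Take $\rho_t$ from Lemma~\ref{lem:start}, and set
\[
\eta_0=\frac1{MT^2}\,I\otimes\Bigl(\Tr_d\rho_0+\frac I{\dim\cP_k}\Bigr)\,,\qquad\eta_t=e^{t\cL}\eta_0\,,\qquad R_t=\rho_t+\eta_t\,.
\]
We bound $\Phi$ using Klein's inequality: $\Tr B(\log B-\log B')\ge\Tr(B-B')$ for $B,B'\succ0$. It gives $\Phi\ge0$. It also gives $\Tr R_0(\log\bar R_0-\log\eta_0)=\Tr\bar R_0(\log\bar R_0-\log\eta_0)\ge0$, and hence
\[
\Phi(0)\le\Tr\rho_0(\log R_0-\log\eta_0)+\Tr\eta_0(\log R_0-\log\eta_0)\le\log(1+M^2T^2)+1\,.
\]
The first term is bounded using $R_0\preceq(1+M^2T^2)\eta_0$ and operator monotonicity of the logarithm. The second is at most $\Tr\rho_0$, by Klein's inequality again.

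By the mean value theorem, some $t\in[0,\frac14]$ has $-\Phi'(t)\le4\Phi(0)$. For this $t$, Lemmas~\ref{lem:entropy} and~\ref{lem:list} give
\[
\E_\tau\cD(R_t^\zeta)\lesssim\sqrt{\log(2+kv^2)}\,.
\]

Next we remove the background. We have $\eta_t=I\otimes\omega_t$ with $\Tr\omega_t\le2/(MT^2)$, so $\Tr(P\eta_t)\le2/T^2$. By Lemma~\ref{lem:powers}, $R_t^\zeta=\rho_t^\zeta+\eta_t^\zeta+E$ with $|E|\lesssim|\zeta|/T$. Now \eqref{eq:invariance} and \eqref{eq:continuity} show that $|\cD(R_t^\zeta)-\cD(\rho_t^\zeta)|\lesssim|\zeta|^2$. Therefore $\E_\tau\cD(\rho_t^\zeta)\lesssim\sqrt{\log(2+kv^2)}$ as well.

Finally, apply Lemma~\ref{lem:mirror} to $\rho_t^\zeta$ and average over $\tau$:
\[
2\sqrt s\,(\alpha+\beta\sqrt k)-40\le\sqrt2\,(\alpha+4)+2\beta\sqrt{sk}+O\bigl(\sqrt{\log(2+kv^2)}\bigr)\,.
\]
The terms with $\beta$ cancel. As $s\ge\frac34e^{-1/4}$, we have $2\sqrt s-\sqrt2\ge1/10$, which bounds $\alpha$. \qed

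\subsection{Bounding the Defect}

We prove Lemma~\ref{lem:entropy}. Fix $t$ and drop it from the notation. Then $R=\rho+I\otimes\omega\succ0$, where $\rho$ and $\omega$ now denote the evolved operators. Let $S=\Tr_dR$. We take matrix entries in an eigenbasis of $R$, with eigenvalues $r_p$.

For $\lambda>0$, consider the inner product $\inner{Z,Y}_\lambda=\Tr Z^*(RY+\lambda YR)$. Define $Y_i$ on $\cH$ and $y_i$ on $\cP_k$ by
\[
RY_i+\lambda Y_iR=a_iR\qquad\text{and}\qquad Sy_i+\lambda y_iS=a_iS\,.
\]
Both $Y_i$ and $I\otimes y_i$ have inner product $\Tr(z^*a_iS)$ with each operator $I\otimes z$. So $Z_i:=Y_i-I\otimes y_i$ is orthogonal to all such operators, and
\[
J(\lambda):=\sum_i\norm{Z_i}_\lambda^2=\sum_i\bigl(\norm{Y_i}_\lambda^2-\norm{I\otimes y_i}_\lambda^2\bigr)\,.
\]

\paragraph{The Entropy Derivative.}
We have $(Y_i)_{pq}=(a_i)_{pq}\,r_q/(r_p+\lambda r_q)$. Hence, as $L\to\infty$,
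\begin{align*}
\int_0^L\sum_i\norm{Y_i}_\lambda^2\,\dd\lambda
&=\sum_{i,p,q}|(a_i)_{pq}|^2\,r_q\log\Bigl(1+\frac{Lr_q}{r_p}\Bigr)\\
&=\Tr(RN)\log L-\Tr\bigl((\cL R)\log R\bigr)+o(1)\,.
\end{align*}
The same formula holds for $I\otimes y_i$, with $S$ in place of $R$. Now $\Tr(RN)=\Tr(SN)$, and $\Phi$ equals $\Tr R\log R-\Tr S\log S$ up to a constant independent of $t$. Subtracting the two formulas gives
\begin{equation}\label{eq:dissipation}
\int_0^\infty J(\lambda)\,\dd\lambda=-\Phi'(t)\,.
\end{equation}

\paragraph{The Defect.}
By the choice of $\tau$,
\[
m_{pq}:=\E_\tau\bigl[r_p^\zeta\,r_q^{\bar\zeta}\bigr]=\frac{r_pr_q\log(r_p/r_q)}{r_p-r_q}=\int_0^\infty\frac{r_pr_q\,\dd\lambda}{(1+\lambda)(r_p+\lambda r_q)}\,,
\]
with the middle expression read as $r_p$ when $r_p=r_q$. Subtracting this from $r_q=\int_0^\infty r_q(1+\lambda)^{-2}\,\dd\lambda$ yields
\[
r_q-m_{pq}=\int_0^\infty\frac\lambda{(1+\lambda)^2}\cdot\frac{(r_q-r_p)\,r_q}{r_p+\lambda r_q}\,\dd\lambda\,.
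\]
Since $\tau$ is symmetric and $x_i=a_i+a_i^*$,
\begin{align*}
\E_\tau\cD(R^\zeta)&=\Tr(R\sX)-\E_\tau\sum_i\Tr(R^{\bar\zeta}A_iR^\zeta x_i)\\
&=2\operatorname{Re}\sum_{i,p,q}(A_i)_{qp}(a_i)_{pq}\,(r_q-m_{pq})
=2\operatorname{Re}\int_0^\infty\frac\lambda{(1+\lambda)^2}\sum_i\Tr\bigl([R,A_i]\,Y_i\bigr)\,\dd\lambda\,.
\end{align*}
As $A_i$ commutes with both $I\otimes y_i$ and $I\otimes\omega$, we have $\Tr([R,A_i]Y_i)=\Tr([\rho,A_i]Z_i)$. By Cauchy--Schwarz and $\rho\preceq R$,
\[
\bigl|\Tr([\rho,A_i]Z_i)\bigr|\le|A_i\rho^{1/2}|\,\bigl(|\rho^{1/2}Z_i|+|Z_i\rho^{1/2}|\bigr)\le|A_i\rho^{1/2}|\,\sqrt{1+1/\lambda}\;\norm{Z_i}_\lambda\,.
\]
Moreover $\sum_i|A_i\rho^{1/2}|^2\le\sigma^2\Tr\rho\le1$. Using \eqref{eq:dissipation},
\[
|\E_\tau\cD(R^\zeta)|^2\le4\int_0^\infty\frac{\lambda\,\dd\lambda}{(1+\lambda)^3}\int_0^\infty J(\lambda)\,\dd\lambda=-2\Phi'(t)\,,
\]
which proves the lemma. \qed

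\subsection{Constructing the Starting Point}

We prove Lemma~\ref{lem:start}. Let $f\in\cH$ be a unit vector attaining $T(k)$.

\paragraph{The Maximizer Stays Near $P$.}
The polynomial $Xf$ has degree at most $k+1$, so the supporting line gives $\norm{Xf}_2\le T(k+1)\le T\sqrt{1+1/k}$. By \eqref{eq:trivial},
\[
\norm{Xf-Tf}_2^2=\norm{Xf}_2^2-T^2\le T^2/k\le4\,.
\]
For $0<s\le1$, put $g=\sqrt s\,y+\sqrt{1-s}\,z$ and $g'=\sqrt{1-s}\,y-\sqrt s\,z$. These are independent, $V_sf=f(g)$, and $y=\sqrt s\,g+\sqrt{1-s}\,g'$. Since $\norm{X(g')f(g)}_2\le\sigma=1$,
\[
\norm{X(y)V_sf-\sqrt s\,T\,V_sf}_2\le3\,.
\]
Project onto degree at most $k$ in $y$, and apply $Q$ to the pair $(\CC^d,y)$. As $\norm{Q\sX}\le2$, we get
\begin{equation}\label{eq:near}
\Tr\bigl(Q\,\cE_s(ff^*)\bigr)^{1/2}=\norm{Q_yV_sf}_2\le\frac5{\sqrt s\,T}\,.
\end{equation}

\paragraph{Definition of $\rho_0$.}
Let $u=V_{3/4}f$ and $u'=P_zu$, where $P_z$ is $P$ acting on the pair $(\CC^d,z)$. Set $\rho_0=\Tr_z(u'u'^*)$. Exchanging $y$ and $z$ in \eqref{eq:near} with $s=1/4$ gives $\norm{u-u'}_2\le10/T$.

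Since $P_z$ commutes with the degree operator in $y$, we have $\Tr(\rho_0N)\le\frac34k$. Also
\[
\Tr(\rho_0\sX)\ge\sqrt{3/4}\,T-2T\norm{u-u'}_2\ge\sqrt{3/4}\,T-20\,.
\]
The first two bounds on $\rho_t$ now follow from \eqref{eq:scaling}. For the third, the map $\xi\mapsto\Tr(Q\,e^{t\cL}\Tr_z(\xi\xi^*))^{1/2}$ is a seminorm bounded by $\norm\xi_2$. By \eqref{eq:near} it is at most $10/T$ at $u$, so it is at most $20/T$ at $u'$.

\paragraph{The Operator Bound.}
It remains to show $\rho_0\preceq M\,I\otimes\Tr_d\rho_0$. This is a case of the duality of conditional R\'enyi entropies \cite{TBH14}, and the proof is short. Take a Schmidt decomposition $u'=\sum_b\sqrt{p_b}\,w_b\otimes e_b$ between $(\CC^d,z)$ and $y$, with all $p_b>0$. The orthonormal vectors $w_b$ lie in the range of $P$, and $\omega:=\Tr_d\rho_0=\sum_bp_be_be_b^*$. With $\xi=\sum_bw_b\otimes e_b$,
\[
\rho_0=(I\otimes\omega^{1/2})\,\Tr_z(\xi\xi^*)\,(I\otimes\omega^{1/2})\,.
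\]
The operator $\Tr_z(\xi\xi^*)$ has the same nonzero eigenvalues as the complementary partial trace, which is $\Tr_d\sum_bw_bw_b^*\preceq\Tr_dP\preceq MI$. \qed

\appendix

\section{Two Standard Tools}\label{app:tools}

\paragraph{The Noise Semigroup.}
The chain rule gives $\de_{y_i}V_s=\sqrt s\,V_s\de_i$. Hence $V_s^*(a_i\otimes I)V_s=\sqrt s\,a_i$ and $V_s^*(N\otimes I)V_s=sN$, which is \eqref{eq:scaling}.

For a multi-index $m$ of total degree $\ell$, integration by parts and Mehler's formula give
\[
\E_z[h_m(z)\,V_s\varphi]=\frac{(1-s)^{\ell/2}}{\sqrt{m!}}\;s^{N/2}\de^m\varphi\,.
\]
Summing over $m$, with $\mathcal A\rho=\sum_ia_i\rho a_i^*$,
\[
\cE_s(\rho)=s^{N/2}\,\bigl(e^{(1-s)\mathcal A}\rho\bigr)\,s^{N/2}\,.
\]
If $\rho\succ0$, this dominates $s^{N/2}\rho s^{N/2}\succ0$. Differentiating and using $a_is^{N/2}=\sqrt s\,s^{N/2}a_i$ gives $s\,\de_s\cE_s=-\cL\cE_s$, which is \eqref{eq:generator}.

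\paragraph{Proof of Lemma~\ref{lem:powers}.}
We follow the argument of Araki and Yamagami \cite{AY81}. The function $\psi(r)=|r|^{2\zeta}$ is $2|\zeta|$-Lipschitz on $\R$. For Hermitian $B,B'$, taking entries between an eigenbasis of $B$ and one of $B'$ shows that $|\psi(B)-\psi(B')|\le2|\zeta|\,|B-B'|$. Applying this to the Hermitian dilations of rectangular matrices $Y,Y'$ gives
\[
|(YY^*)^\zeta-(Y'Y'^*)^\zeta|\le3|\zeta|\,|Y-Y'|\,.
\]
Use this for the block rows $Y=[\rho^{1/2}\ \ \eta^{1/2}]$ and $Y'=[P\rho^{1/2}\ \ Q\eta^{1/2}]$, and then for each block separately. In all three cases $|Y-Y'|^2\le\Tr(Q\rho)+\Tr(P\eta)$. The lemma follows, since $(P\rho P+Q\eta Q)^\zeta=(P\rho P)^\zeta+(Q\eta Q)^\zeta$. \qed

\section{Few Large Directions}\label{app:list}

We prove Lemma~\ref{lem:list}. By the definition of $v$, vectors $\xi_i$ in any Hilbert space satisfy
\begin{equation}\label{eq:bessel}
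\sum_{p,q}\Bigl|\sum_i(A_i)_{pq}\,\xi_i\Bigr|^2\le v^2\sum_i|\xi_i|^2\,.
\end{equation}
Consider the Hermitian operators
\[
\Lambda=\sum_{i,j}A_iA_j\otimes a_i^*a_j\succeq0\qquad\text{and}\qquad\Gamma=\sum_{i,j}A_iA_j\otimes a_j^*a_i\,.
\]
For a unit vector $f\in\cH$, we have $Xf=\sum_iA_i\de_if+\sum_iA_i\de_i^*f$. The commutation relation and $\sum_iA_i^2\preceq I$ give
\begin{equation}\label{eq:halves}
\Bigl\lVert\sum_iA_i\de_if\Bigr\rVert_2^2=\E\inner{f,\Lambda f}\,,\qquad
\Bigl\lVert\sum_iA_i\de_i^*f\Bigr\rVert_2^2\le1+\E\inner{f,\Gamma f}\,.
\end{equation}

\paragraph{Bounding $T$.}
Let $\Xi_{pqr}=\sum_i(A_i)_{pq}\,\de_if_r$. By Cauchy--Schwarz and \eqref{eq:bessel},
\[
\E\inner{f,\Gamma f}=\sum_{p,q,r}\E\bigl[\overline{\Xi_{qrp}}\,\Xi_{pqr}\bigr]\le\norm\Xi_2^2\le kv^2\,.
\]
Since $\E\inner{f,Xf}=2\operatorname{Re}\E\inner{f,\sum_iA_i\de_i^*f}$, we get $T\le2\sqrt{1+kv^2}$. This step is the partial transpose inequality \cite{Lin16} behind the curvature bound in \cite{BK26}; estimates of this type also appear in \cite{BKNPW26}.

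\paragraph{Bounding the Partial Traces.}
Let $\varphi\in\cP_k$ be a unit vector, and put $B=\sum_iA_i\,\de_i\varphi$. By \eqref{eq:bessel}, the quadratic form of $\Tr_d\Lambda$ at $\varphi$ is $\norm B_2^2\le kv^2$. The commutation relation shows that the quadratic form of $\Tr_d(\Gamma^2)$ at $\varphi$ is
\[
\E\Tr\Bigl(B^*B\sum_iA_i^2\Bigr)+\sum_{i,j,l,m}\Tr(A_iA_jA_lA_m)\,\E\bigl[\overline{\de_j\de_m\varphi}\;\de_i\de_l\varphi\bigr]\,.
\]
The first term is at most $kv^2$. With $\Xi_{pqrs}=\sum_{i,l}(A_i)_{pq}(A_l)_{rs}\,\de_i\de_l\varphi$, the second equals
\[
\sum_{p,q,r,s}\E\bigl[\overline{\Xi_{qrsp}}\,\Xi_{pqrs}\bigr]\le\norm\Xi_2^2\le v^4\sum_{i,l}\norm{\de_i\de_l\varphi}_2^2\le k^2v^4\,,
\]
where we used \eqref{eq:bessel} twice. So $W:=2\Lambda+\Gamma^2\succeq0$ satisfies $\Tr_dW\preceq(3kv^2+k^2v^4)I\preceq MI$.

\paragraph{Choosing $P$.}
Let $P$ project onto the eigenvectors of $W$ with eigenvalue greater than $1$. Then $P\preceq W$, so $\Tr_dP\preceq MI$. By \eqref{eq:halves} and $2\Gamma\preceq I+\Gamma^2$, every unit $f\in\cH$ has $\norm{Xf}_2^2\le3+\E\inner{f,Wf}$. This is at most $4$ when $Pf=0$. \qed

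\section{Consequences and Examples}\label{app:cor}

\paragraph{Proof of Corollary~\ref{cor}.}
The expression $\sigma^2\log(2+kv^2/\sigma^2)$ is increasing in both $\sigma$ and $v$, so we may replace them by upper bounds.

(1) Every entry has variance at most $\sigma_*^2$. Bounding the row sums of the covariance matrix gives $v^2\le m\sigma_*^2$. Now use $\log(2+mx)\le\log(2m)+x$ in \eqref{eq:main}, with $x=\sigma^{-2}\sigma_*^2\log d$.

(2) Here $\sigma,v\le\sqrt d$, and $\E\norm{\sum_i\varepsilon_iA_i}\le\sqrt{\pi/2}\;\E\norm X$ by Jensen's inequality.

(3) Let $A_i$ be the symmetric dilation of the $i$th slice of $B$. Then $\sigma\le1$, $v\le\sqrt2$, and $\sigma_*$ is the injective norm. Choose unit vectors $u$ and $y$ with $u^{\mathsf T}X(g)u=\sigma_*\inner{y,g}$, and let $\ell=\lceil\sqrt k\rceil$. In terms of the one-variable Hermite polynomials, the test function $f=u\,(\ell+1)^{-1/2}\sum_{j=k-\ell}^kh_j(\inner{y,g})$ shows that
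\[
T(k)\ge2\sigma_*\,\frac\ell{\ell+1}\sqrt{k-\ell+1}\ge\sigma_*(2\sqrt k-4)\,.
\]
Together with Theorem~\ref{thm:energy}, this gives $|T(k)/(2\sqrt k)-\sigma_*|\lesssim\sqrt{\log(2+k)/k}$. Finally, $T(k)$ is the top eigenvalue of $\sX$, which has size $2d\binom{d+k}k$. Take $k$ to be a large multiple of $\varepsilon^{-2}\log(1/\varepsilon)$. \qed

\paragraph{Examples.}
A diagonal matrix with independent standard entries has $\sigma=\sigma_*=v=1$ and $\E\norm X\sim\sqrt{2\log d}$. So the first constant in \eqref{eq:main} is optimal.

For the second term, we use a tensor sum, in the spirit of \cite[\S8]{BBvH23}. Let $G_1,\dots,G_m$ be independent $q\times q$ GOE matrices with $\E G_j^2=I$, acting on the different factors of $(\R^q)^{\otimes m}$. Put $X=m^{-1/2}\sum_jG_j$. Then $d=q^m$, $\sigma=1$ and $\sigma_*\le\sqrt{2/q}$, while $\E\norm X\ge\sqrt m\,\E\lambda_{\max}(G_1)\ge\sqrt m$ for large $q$. Given any constant $K$, fix such a $q$ with $K\sqrt{2\log q/q}\le1/2$. Since $w\le d\log d$,
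\[
\E\norm X-K\sigma_*\sqrt{\log d}\ge\frac{\sqrt m}2\ge\frac{\sqrt{\log(2+w)}}{\sqrt{8\log q}}\,,
\]
and $w\to\infty$ as $m\to\infty$.

\end{document}
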